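# Determining the structural dimension by cross-validation in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse sufficient reduction can be used only after the number of reduced predictors has been chosen. In practice this number is often tuned by cross-validation, jointly with the regularization parameter, although classical theory predicts overfitting. We determine when the choice is consistent for sliced inverse regression fitted by the rank-constrained group LASSO. With normal predictors, equiprobable slices and a signal above the noise level by a logarithmic factor, ordinary $V$-fold cross-validation recovers the structural dimension whenever the number of predictors $p$ diverges. No added penalty or threshold is needed. With general slices it is consistent whenever the number of relevant predictors diverges. If the regression is fixed and only irrelevant predictors are added, it is consistent if and only if $p\to\infty$ and the leading eigenspace of a residual covariance matrix is not contained in the row space of the coefficient matrix. The same results hold for sparse reduced-rank regression.

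*Keywords:* Order determination; Reduced-rank regression; Sliced inverse regression; Sparsity

## 1 Introduction

When a regression has thousands of predictors, plots and models are usually built on a few linear combinations of them, and the analyst has to decide how many to keep. Sufficient dimension reduction (Li 1991, Cook 1998) gives this question an exact meaning. For a response $Y$ and a predictor vector $X\in\mathbb R^p$, it seeks a $p\times d$ matrix $\beta$, with $d$ as small as possible, such that

$$Y\perp\!\!\!\perp X\mid \beta^\top X. \tag{1}$$

The columns of $\beta$ span the central subspace, and $d$ is the structural dimension.

Wang et al. (2015) estimated the reduction $\beta^\top X$, for $p$ larger than the sample size $n$, by recasting sliced inverse regression as a rank-constrained group LASSO. They identified the unknown $d$ as a main obstacle for earlier methods. They selected it by cross-validation, and argued from their error bound that this is valid. An upper bound cannot settle the matter, however, because ranks larger than $d$ obey a bound of the same order.

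Later work has clarified the estimation of the subspace (Lin et al. 2019, Tan et al. 2020, Lin et al. 2021), and several consistent rules for the dimension are available. Zhu et al. (2006) and Bunea et al. (2011) penalize the rank. Zeng et al. (2024) select the dimension and the variables simultaneously in high dimensions, with tuning parameters of a prescribed order. Yu et al. (2026) compare the predictiveness of representations learned at the rate $o_P(n^{-1/4})$. Cross-validation remains a common practical choice (Chen & Huang 2012, Tan et al. 2018). She & Tran (2019) criticized its usual form for sparse reduced-rank models and proved an optimal error rate for a modified, calibrated version. Chetverikov et al. (2021) bounded the error of the cross-validated LASSO. We know of no result that says whether the rank chosen by ordinary cross-validation is correct in the sparse setting.

There is reason to expect that it is not. With a fixed number of folds, cross-validation selects too large a parametric model with positive limiting probability (Shao 1993, Zhang 1993). Known exceptions for it and for similar criteria arise when the superfluous model has a diverging number of additional effective parameters (Xia et al. 2002, Yang 2007, Fujikoshi & Sakurai 2016, Bai et al. 2018). If only a few predictors are relevant, an extra direction adds only a few parameters to their regression.

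This paper shows that cross-validation can nevertheless be consistent, and identifies when. An extra direction exposes the fit to more noise from the irrelevant predictors. Suppressing that noise takes a larger regularization parameter, which in turn increases the shrinkage bias. The bias then acts as a diverging penalty on the rank. For normal predictors and equiprobable slices this always happens as $p\to\infty$, which confirms the claim of Wang et al. (2015) in that setting. The claim can fail for unequal slices. It also fails if the irrelevant predictors are deleted from a fixed regression. Irrelevant predictors thus help to determine the dimension, as they do for a different reason in the augmentation method of Luo & Li (2021).

Subsections 2.2 and 2.3 describe the procedure, and Subsection 2.4 gives the representation on which the analysis rests. The results are stated in Subsection 2.5 and illustrated in Section 3. Section 4 contains the lemmas and proofs.

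## 2 Methodology

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm. For a matrix $M$, $M_j$ is its $j$-th row regarded as a column vector, and $M_{\mathcal S}$ is $M$ with the rows outside $\mathcal S$ set to zero. Let $\sigma_k(M)$ be the $k$-th largest singular value, $\|M\|_{2,1}=\sum_j|M_j|$, and $\langle M,M'\rangle=\operatorname{trace}(M^\top M')$. With $\Sigma=\operatorname{cov}(X)$, put

$$\|M\|=\|\Sigma^{1/2}M\|_F .$$

This norm measures the error of a reduction. A projector means an orthogonal projector. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The distribution of the data, including $p$, may depend on $n$.

### 2.2 A short review of the estimator

Let $L=L(Y)\in\mathbb R^q$ be a vector of transformations of the response. Assume without loss of generality that $X$ and $L$ have mean zero, and set

$$B^0=\Sigma^{-1}E(XL^\top),\qquad e=L-B^{0\top}X .$$

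Take a sample of size $m$, with response matrix $\mathbf L$ and column-centered predictor matrix $\tilde{\mathbf X}$. The estimator $\hat B(k,\lambda)$ is a global minimizer of

$$\|\mathbf L-\tilde{\mathbf X}B\|_F^2+2\sqrt m\,\lambda\|B\|_{2,1}\quad\text{subject to}\quad \operatorname{rank}(B)\le k. \tag{2}$$

If there are several minimizers, any measurable choice based on that sample is allowed.

In Wang et al. (2015) the responses are the indicators of $G$ slices. These sum to one, so each row of a minimizer sums to zero. We may therefore express the indicators in an orthonormal basis of contrasts and take $q=G-1$. If instead $L$ is a multivariate response, then (2) is the sparse reduced-rank estimator of Chen & Huang (2012) and Bunea et al. (2012).

### 2.3 Cross-validation

Fix $V\ge2$ and split $n$ independent observations into $V$ folds of equal size. Let $\hat B_v(k,\lambda)$ be computed from the $m=n-n/V$ observations outside fold $v$. Let $\mathbf L_v$ and $\tilde{\mathbf X}_v$ be the data in fold $v$, with the predictors centered within that fold. Define

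$$\mathrm{CV}(k,\lambda)=\sum_{v=1}^V\|\mathbf L_v-\tilde{\mathbf X}_v\hat B_v(k,\lambda)\|_F^2 .$$

For an arbitrary fixed $\delta>0$, let $\Lambda=\{\sqrt{j\delta}:j=1,2,\ldots\}$. This grid runs along the regularization path up to and beyond the zero fit. The pair $(\hat d,\hat\lambda)$ minimizes $\mathrm{CV}$ over $\{1,\ldots,q\}\times\Lambda$. Ties are resolved in favor of the smallest $\lambda$, and then the smallest $k$.

### 2.4 A local representation

Under the assumptions below, $B^0$ has rank $d$ and column space $\operatorname{span}(\beta)$. Let $\mathcal A$ index its nonzero rows. Let $\mathcal R\subseteq\mathbb R^q$ be its row space and $P$ the projector onto $\mathcal R$.

Consider one training sample, and let $\mathbf E$ be its matrix of residuals $e_i$. Put

$$\Theta=\sqrt m\,B^0,\qquad \hat\Sigma=\tilde{\mathbf X}^\top\tilde{\mathbf X}/m,\qquad Z=\tilde{\mathbf X}^\top\mathbf E/\sqrt m .$$

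The scaled error $\hat\Delta(k,\lambda)=\sqrt m\{\hat B(k,\lambda)-B^0\}$ minimizes

$$\hat F_\lambda(\Delta)=\langle\Delta,\hat\Sigma\Delta\rangle-2\langle Z,\Delta\rangle+2\lambda(\|\Theta+\Delta\|_{2,1}-\|\Theta\|_{2,1})$$

subject to $\operatorname{rank}(\Theta+\Delta)\le k$. Linearizing the penalty on the relevant rows, as in Knight & Fu (2000), leads to

$$F_\lambda(\Delta)=\|\Delta\|^2-2\langle Z,\Delta\rangle+2\lambda h(\Delta),\qquad h(\Delta)=\sum_{j\in\mathcal A}\frac{\langle\Theta_j,\Delta_j\rangle}{|\Theta_j|}+\sum_{j\notin\mathcal A}|\Delta_j| .$$

For $k\ge d$, let $\mathfrak N_k$ be the set of rank-$k$ projectors whose range contains $\mathcal R$. Near $\Theta$, the rank constraint is approximated by the union over $N\in\mathfrak N_k$ of the linear spaces

$$\mathfrak T_N=\{\Delta:\text{ the columns of }\Delta(I-N)\text{ lie in }\operatorname{span}(\beta)\}.$$

Let $\Delta_N(\lambda)$ minimize $F_\lambda$ over $\mathfrak T_N$. Since $F_\lambda-\|\cdot\|^2$ is convex and positively homogeneous,

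$$F_\lambda(\Delta)\ge-\|\Delta_N(\lambda)\|^2+\|\Delta-\Delta_N(\lambda)\|^2,\qquad\Delta\in\mathfrak T_N, \tag{3}$$

with equality at $\Delta=\Delta_N(\lambda)$.

The minimum of the training criterion is thus the negative of the squared error. For convex denoising, this is the representation of the error as a distance to a scaled subdifferential (Oymak & Hassibi 2016). Under a rank constraint it has a further consequence: among all possible superfluous directions, the global minimizer picks those that make the error largest.

### 2.5 Theoretical properties

Let $s=|\mathcal A|$ and $\ell=\log(ep/s)$. The numbers $q$, $V$ and $\delta$ are fixed, and so is the constant $C_0$ in the following assumptions.

**(A1)** $X=\omega X^*$, where $X^*\sim N(0,\Sigma)$ is independent of $\omega\in(0,C_0]$ and $E\omega^2=1$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$.

We take the latent scale $\omega$ to be independent of $Y$ given $X$, which does not restrict the law of $(X,Y)$. Define

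$$\Psi=E(\omega^2ee^\top),$$

and let $\psi$ be its largest eigenvalue. For normal predictors, $\Psi$ is the residual covariance matrix.

**(A2)** Relation (1) holds and $\operatorname{rank}(B^0)=d\ge1$. The sub-Gaussian norm of $L$ is at most $C_0$, and $\Psi\succeq I/C_0$.

**(A3)** With $a=5q+13$,

$$\frac{n\,\sigma_d^2(B^0)}{s\,\ell^{a}}\to\infty,\qquad \frac{n\min_{j\in\mathcal A}|B^0_j|^2}{\ell^{a}}\to\infty .$$

We begin with the result that justifies the local representation. By passing to subsequences, we may suppose that $\ell$ is either bounded or divergent. Put $\underline\lambda=0$ in the first case and $\underline\lambda^2=2\psi(\ell-4\log\ell)$ in the second. Let $r^2=s\ell^{q+2}$.

**Proposition 2.1** *Assume (A1)–(A3) and fix $M>0$. Uniformly over $d\le k\le q$ and $\lambda\in\Lambda\cap[\underline\lambda,M\ell]$, we have $\|\hat\Delta(k,\lambda)\|=O_P(r)$ and*

$$\|\hat\Delta(k,\lambda)\|^2=\max_{N\in\mathfrak N_k}\|\Delta_N(\lambda)\|^2+o_P(s),\qquad \min_{N\in\mathfrak N_k}\|\hat\Delta(k,\lambda)-\Delta_N(\lambda)\|=o_P(s/r).$$

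*With the same uniformity,*

$$\|\hat\Delta(k,\lambda)\|^2-\|\hat\Delta(d,\lambda)\|^2\ge\|\hat\Delta(k,\lambda)-\hat\Delta(d,\lambda)\|^2-o_P(s). \tag{4}$$

The main results are the next two theorems.

**Theorem 2.1** *Assume (A1)–(A3). Then $\mathbb P(\hat d\ge d)\to1$ and*

$$\max_v\|\hat B_v(\hat d,\hat\lambda)-B^0\|^2=O_P\{s\log(ep/s)/n\}. \tag{5}$$

*Moreover, $\mathbb P(\hat d=d)\to1$ under either of the following conditions:*

*(a) $s\to\infty$;*

*(b) $p\to\infty$, and $\Psi$ has a unit leading eigenvector $v_1$ with $|(I-P)v_1|\ge c_0$ for a constant $c_0>0$.*

Call the regression *fixed* if $\mathcal A$, the map $L$, and the joint law of $\omega$, $Y$ and $(X_j)_{j\in\mathcal A}$ do not depend on $n$. Then $\Psi$ and $\mathcal R$ are fixed, and (A3) says only that $(\log p)^a=o(n)$.

**Theorem 2.2** *Assume (A1)–(A3), and let the regression be fixed with $d<\min(s,q)$. Then $\mathbb P(\hat d=d)\to1$ if and only if $p\to\infty$ and the leading eigenspace of $\Psi$ is not contained in $\mathcal R$. If $p$ is bounded, or if $\mathcal R$ contains that eigenspace, then*

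$$\liminf_{n\to\infty}\mathbb P(\hat d>d)>0 .$$

The eigenvector condition holds automatically in the two most familiar designs.

**Corollary 2.1** *Assume (A1)–(A3). Suppose either that $X$ is normal and $L$ consists of the contrasts of equiprobable slices, or that $L=B^{0\top}X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has covariance proportional to $I$. Then $\mathbb P(\hat d=d)\to1$ whenever $p\to\infty$. For a fixed regression with $d<\min(s,q)$, the condition $p\to\infty$ is also necessary.*

The procedure then recovers the whole central subspace, with every tuning parameter chosen from the data.

**Corollary 2.2** *Let $\hat\Pi$ and $\Pi_0$ be the projectors onto the column space of $\hat B_1(\hat d,\hat\lambda)$ and onto the central subspace. Under (A1)–(A3) and either (a) or (b),*

$$\|\hat\Pi-\Pi_0\|_F^2=O_P\left\{\frac{s\log(ep/s)}{n\,\sigma_d^2(B^0)}\right\}=o_P(1).$$

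**Remark 2.1** An elliptical family that is compatible across all dimensions is a normal scale mixture (Kano 1994), and it is sub-Gaussian when the scale is bounded. So (A1) is the natural form, for growing $p$, of the design conditions in Wang et al. (2015). The rank condition in (A2) is the usual coverage condition. Assumption (A3) allows $s$ to come within a logarithmic factor of $n$, and the exponent $a$ has not been optimized. No irrepresentable condition is imposed, and the selected variables need not be the correct ones.

**Remark 2.2** The results concern global minimizers of (2), a fixed number of slices, and the grid $\Lambda$. They do not cover relevant rows below the noise level, or the converse when $s=d$. The bound (5) is for the training fits. We do not analyze a refit on the full sample.

## 3 Examples

*Equiprobable slices.* The simulation models of Wang et al. (2015) have normal autoregressive predictors, $d=2$, $s\in\{2,4\}$ and $G=5$. Take the slices at the population quintiles, and grant the coverage condition that they assume. Corollary 2.1 shows that five-fold cross-validation is consistent when $n,p\to\infty$ subject to (A3). In the model with $s=4$ it is inconsistent for every fixed $p$, including $p=4$.

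These statements are asymptotic. Their Table 2 shows that overfitting is still frequent at $n=100$, and the mechanism in our proof guarantees a separation between ranks of order only $\log\log p$.

*A three-class response.* Let $X\sim N(0,I_p)$ with $p\to\infty$, and put $U=(X_1+X_2)/\sqrt2$. With probability $\theta\in(0,1)$, independently of $X$, set $Y=3$. Otherwise set $Y=1$ with probability $\Phi(U)$ and $Y=2$ with probability $\Phi(-U)$. Here $d=1$ and $s=q=2$.

Use the contrasts $(1,-1,0)/\sqrt2$ and $(1,1,-2)/\sqrt6$. Then $\mathcal R$ is the first axis, $E(UL_1)=(1-\theta)/\sqrt{2\pi}$, and

$$\Psi=\frac{1-\theta}{2}\operatorname{diag}\left(1-\frac{1-\theta}{\pi},\ 3\theta\right).$$

By Theorem 2.2, under (A3), cross-validation is consistent exactly when

$$\theta\ge\frac{\pi-1}{3\pi-1}\approx0.254 .$$

Thus a moderate imbalance in a class unrelated to $X$ is enough to destroy consistency.

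## 4 Proofs

Assumptions (A1)–(A3) hold throughout. Passing to subsequences, we take $d$ constant and each of $s$ and $\ell$ either bounded or divergent. Normalize $\beta^\top\Sigma\beta=I_d$, and put

$$\epsilon=\ell^{-1/2},\qquad t=\lceil r^2\ell\rceil,\qquad\|\Delta\|_\star=\|\Delta\|_F+\|\Delta\|_{2,1}/\sqrt t .$$

Let $\sigma=\sigma_d(\Theta)$ and $b=\min_{j\in\mathcal A}|\Theta_j|$. We have $\|\Theta\|\le C\sqrt n$ and $\log(ep)\le s\ell$. By (A3),

$$\ell/b+r\ell^{3/2}/\sigma=o(s^2/r^4). \tag{6}$$

In particular, $r=o(\sigma)$ and $t\ell=o(n)$. A factor $O_P(\cdot)$ in an inequality does not depend on the matrices or tuning parameters over which the inequality is asserted. The index $v$ is omitted when one training sample is considered.

For $\xi\sim N(0,\Psi)$ and a nonzero projector $N$, define

$$\pi_N(\lambda)=\mathbb P(|N\xi|>\lambda),\qquad \tau_N(\lambda)=E(|N\xi|-\lambda)_+^2 .$$

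**Lemma 4.1** *(i) For $0\le\lambda\le\mu$, we have $\tau_N(\lambda)\asymp\pi_N(\lambda)/(1+\lambda)^2$. The ratios $\tau_N(\lambda)/\tau_N(\mu)$ and $\pi_N(\lambda)/\pi_N(\mu)$ lie between $ce^{c(\mu^2-\lambda^2)}$ and $Ce^{C(\mu^2-\lambda^2)}$. If $v_1$ is a unit leading eigenvector of $\Psi$, then*

$$\tau_{v_1v_1^\top}(\lambda)\asymp(1+\lambda)^{-3}e^{-\lambda^2/(2\psi)},\qquad\tau_I(\lambda)\le C(1+\lambda)^{q-4}e^{-\lambda^2/(2\psi)} .$$

*(ii) If $|(I-P)v_1|\ge c_0$ and $N$ projects onto $\mathcal R+\mathbb Rv_1$, then $\tau_P(\lambda)\le C\lambda^{-1/2}\tau_N(\lambda)$ for $\lambda\ge1$.*

*(iii) If $\Psi$ is fixed and $\mathcal R$ contains its leading eigenspace, then $\tau_I\le C\tau_P$.*

*Proof.* (i) In polar coordinates, $|N\xi|$ is a $\chi_k$ variable, with $k=\operatorname{rank}N$, times an independent factor lying in $[c,C]$. For $x\ge0$,

$$\mathbb P(\chi_k>x)\asymp(1+x)^{k-2}e^{-x^2/2},\qquad E(\chi_k-x)_+^2\asymp(1+x)^{k-4}e^{-x^2/2}.$$

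Also $(1+\mu)/(1+\lambda)\le1+\sqrt{\mu^2-\lambda^2}$. The first two assertions therefore hold given the factor, and hence unconditionally. For the last two, $|v_1^\top\xi|$ has the law of $\sqrt\psi\chi_1$, and $|\xi|$ is stochastically at most $\sqrt\psi\chi_q$.

(ii) It suffices to consider large $\lambda$. Let $w=(I-P)v_1/|(I-P)v_1|$, so that $|N\xi|^2=|P\xi|^2+(w^\top\xi)^2$. Write

$$\xi=\varrho\,\Psi^{1/2}(v_1\cos\alpha+u\sin\alpha).$$

Here $\varrho\ge0$, $u\perp v_1$ is a unit vector, and $\alpha$ is independent of $(\varrho,u)$ with density proportional to $\sin^{q-2}\alpha$ on $(0,\pi)$. Condition on $(\varrho,u)$. We have

$$|N\xi|^2=\varrho^2(\psi\cos^2\alpha+|N\Psi^{1/2}u|^2\sin^2\alpha),\qquad |N\Psi^{1/2}u|^2\le\psi .$$

So the event $\{|N\xi|>\lambda\}$ has the form $\{\sin\alpha<\vartheta\}$, and it is empty unless $\varrho>\lambda/\sqrt\psi$.

Next, $w^\top\xi=\varrho(a_1\cos\alpha+a_2\sin\alpha)$ with $a_1\ge c_0\sqrt\psi$ and $|a_2|\le\sqrt\psi$. When $\varrho>\lambda/\sqrt\psi$, the inequality $|w^\top\xi|\le\sqrt\lambda$ confines $\alpha$ to a set of length $O(\lambda^{-1/2})$ on which $\sin\alpha\ge c_0/4$. If $\{\sin\alpha<\vartheta\}$ meets this set, then $\{\sin\alpha<\vartheta\}$ has conditional probability at least $c$. Consequently

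$$\mathbb P(|N\xi|>\lambda,\ |w^\top\xi|\le\sqrt\lambda)\le C\lambda^{-1/2}\pi_N(\lambda).$$

It follows that $\pi_P(\lambda)\le C\lambda^{-1/2}\pi_N(\lambda)+\pi_N(\sqrt{\lambda^2+\lambda})$. Now apply (i).

(iii) Let $Q$ project onto the leading eigenspace. The vector $\xi'=(I-Q)\xi$ is independent of $Q\xi$. Conditioning on $\xi'$ and using the chi tail gives

$$\pi_I(\lambda)\le C\pi_Q(\lambda)\,E\{(1+|\xi'|)e^{|\xi'|^2/(2\psi)}\}.$$

The expectation is finite, because all eigenvalues of $\operatorname{cov}(\xi')$ are less than $\psi$. Finally, $\pi_Q\le\pi_P$. ∎

For $k\ge d$, let $\lambda_k$ be the smallest point of $\Lambda$ at which $p\max_{N\in\mathfrak N_k}\tau_N(\lambda)\le s$. By Lemma 4.1(i),

$$p\max_{N\in\mathfrak N_k}\tau_N(\lambda_k)\asymp s,\qquad\lambda_d\le\cdots\le\lambda_q,\qquad\lambda_k^2\asymp\ell .$$

Call $k\ge d$ *regular* if $\ell$ is bounded, or if the range of some $N\in\mathfrak N_k$ contains a leading eigenvector of $\Psi$. Every $k>d$ is regular, and so is $q$. If $\ell\to\infty$ and $k$ is regular, Lemma 4.1(i) gives $\lambda_k^2\ge2\psi(\ell-\frac32\log\ell)-C$. Hence

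$$\lambda_k^2-\underline\lambda^2\to\infty . \tag{7}$$

**Lemma 4.2** *On an enlarged probability space, $Z=W+R+R'$, where $W$ is centered Gaussian with $\operatorname{cov}(W_i,W_j)=\Sigma_{ij}\Psi$, $\|R\|_F=O_P(1)$, and $\max_j|R'_j|=o_P(\epsilon)$. Furthermore:*

*(i) For all $\Delta$,*

$$|\langle\Delta,(\hat\Sigma-\Sigma)\Delta\rangle|\le O_P(\sqrt{t\ell/n})\|\Delta\|_\star^2,\qquad|\langle Z,\Delta\rangle|\le O_P(\sqrt{t\ell})\|\Delta\|_\star .$$

*(ii) If $\Delta$ has at most $(q+1)m$ nonzero rows and $|\mathcal S|\le s$, then*

$$\langle\Delta,\hat\Sigma\Delta\rangle+\|(\hat\Sigma\Delta)_{\mathcal S}\|_F^2\le O_P(\ell)\|\Delta\|^2 .$$

*(iii) We have $\max_j|Z_j|^2=O_P(s\ell)$ and $\sum_j(|Z_j|-\underline\lambda+\epsilon)_+^2=O_P(r^2)$. For a nonrandom set $\mathcal S$ of size $O(s)$, $\|Z_{\mathcal S}\|_F^2=O_P(s)$.*

*Proof.* Let $\mathcal F$ be generated by the triples $(\omega_i,\beta^\top x_i,y_i)$. By (1) and (A1),

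$$x_i=\Sigma\beta\beta^\top x_i+\omega_i g_i, \tag{8}$$

where the $g_i\sim N(0,\Sigma-\Sigma\beta\beta^\top\Sigma)$ are independent of each other and of $\mathcal F$. This shows that $B^0=\beta E(\beta^\top XL^\top)$, so the $e_i$ are $\mathcal F$-measurable.

Let $\tilde e_i$ be the sample-centered residuals, and introduce independent vectors $\nu_i\sim N(0,I_d)$. Then

$$Z=m^{-1/2}\sum_i\omega_i(g_i+\Sigma\beta\nu_i)\tilde e_i^\top+\Sigma\beta\, m^{-1/2}\sum_i(\beta^\top x_i-\omega_i\nu_i)\tilde e_i^\top .$$

Call the second term $R$. It is $O_P(1)$ because $E(Xe^\top)=0$. Given $\mathcal F$, the first term is Gaussian with row covariances $\Sigma_{ij}\hat\Psi$, where

$$\hat\Psi=m^{-1}\sum_i\omega_i^2\tilde e_i\tilde e_i^\top=\Psi+O_P(n^{-1/2}).$$

It can therefore be written as $W\Psi^{-1/2}\hat\Psi^{1/2}=W+R'$. Since $\max_j|W_j|^2=O_P(s\ell)$, we get $\max_j|R'_j|=O_P(\sqrt{s\ell/n})=o_P(\epsilon)$.

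On any given $u$ coordinates, $\hat\Sigma-\Sigma$ has operator norm at most $C\{\sqrt{(u+x)/m}+(u+x)/m\}$ with probability at least $1-4e^{-x}$. This follows from Theorem 4.6.1 of Vershynin (2018) and the sub-Gaussian bound for the sample mean. For $s\le u\le p$ there are at most $e^{u\ell}$ sets of $u$ coordinates. A union bound gives the first inequality of (i), in bilinear form, for matrices with at most $t$ nonzero rows. Gaussian concentration and the same union bound give the second inequality for such matrices. For general $\Delta$, order the rows by length and split them into blocks of size $t$. The Frobenius norms of the blocks sum to at most $\|\Delta\|_\star$, which proves (i).

Taking $u=\min\{p,(q+1)m\}$ bounds the first term in (ii). The second term is at most the first times the largest eigenvalue of the $\mathcal S\times\mathcal S$ block of $\hat\Sigma$, which is $O_P(1)$ by (i).

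Part (iii) follows from the representation of $Z$ and Markov's inequality. When $\ell\to\infty$, use $p\tau_I(\underline\lambda-2\epsilon)\le Cs\ell^{q/2+2}$. When $\ell$ is bounded, use $p=O(s)$. ∎

Write $n_0=n/V$, and let $\mathbf E_v$ be the residual matrix of fold $v$. Define

$$T_v(\Delta)=\frac{\|\tilde{\mathbf X}_v\Delta\|_F^2-2\sqrt m\,\langle\tilde{\mathbf X}_v^\top\mathbf E_v,\Delta\rangle}{n_0-1},\qquad T(k,\lambda)=\sum_vT_v\{\hat\Delta_v(k,\lambda)\}.$$

Then $T$ is an increasing affine function of $\mathrm{CV}$.

**Lemma 4.3** *If $(\Delta,\Delta')$ is independent of fold $v$, then*

$$T_v(\Delta)-T_v(\Delta')=\|\Delta\|^2-\|\Delta'\|^2+\eta\,\|\Delta-\Delta'\|\left(1+\frac{\|\Delta\|+\|\Delta'\|}{\sqrt n}\right) \tag{9}$$

*with $E\eta^8\le C$. For any variables $\eta_\lambda$ with $E\eta_\lambda^8\le C$ and any nonrandom $\mu$,*

$$|\eta_\lambda|\le O_P(1)(1+|\lambda^2-\mu^2|)^{1/4}\quad\text{for all }\lambda\in\Lambda. \tag{10}$$

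*Proof.* The sample covariance of two sub-Gaussian variables is unbiased. By the Marcinkiewicz–Zygmund inequality, its error has $L^8$ norm at most $Cn^{-1/2}$ times the product of their sub-Gaussian norms. Condition on $(\Delta,\Delta')$, and apply this to each coordinate of $(\Delta-\Delta')^\top X$, paired with the same coordinate of $(\Delta+\Delta')^\top X-2\sqrt m\,e$. This gives (9). For (10), note that $\sum_{\lambda\in\Lambda}E\eta_\lambda^8/(1+|\lambda^2-\mu^2|)^2\le C$. ∎

**Lemma 4.4** *Let $\hat\Delta=\hat\Delta(k,\lambda)$ and $D=\Theta+\hat\Delta$. If $D_j\ne0$, then*

$$\langle(Z-\hat\Sigma\hat\Delta)_j,D_j\rangle=\lambda|D_j|,\quad\text{and hence}\quad|(Z-\hat\Sigma\hat\Delta)_j|\ge\lambda. \tag{11}$$

*Almost surely, every such $D$ has at most $mq$ nonzero rows.*

*Proof.* Let $Q$ project onto the row space of $D$. The fit is optimal within the linear space of matrices satisfying $B=BQ$. Therefore $Q(Z-\hat\Sigma\hat\Delta)_j=\lambda D_j/|D_j|$, which gives (11).

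The same identity shows that, for some $M\in\mathbb R^{m\times q}$, every selected column $\mathbf x_j$ of the uncentered predictor matrix satisfies $|M^\top\mathbf x_j|=1$. Put $J=mq+1$. The semialgebraic set of $(M,\mathbf x_1,\ldots,\mathbf x_J)$ satisfying $J$ such equations has dimension at most $mq+J(m-1)<mJ$. Its projection on the columns is thus Lebesgue null, whereas the predictor matrix has a density. ∎

The next lemma separates the bias from the noise. The two parts are rank-constrained analogues of the large signal bias and the noise barrier of Bellec (2018). Let $\bar\Delta$ minimize $\|\Delta\|^2+2h(\Delta)$ over all matrices, and put $\kappa=\|\bar\Delta\|$.

**Lemma 4.5** *We have $\kappa^2\asymp s$ and $\langle Z,\bar\Delta\rangle=O_P(\sqrt s)$. There are random functions $\phi_N\ge0$ such that*

$$\|\Delta_N(\lambda)\|^2=\kappa^2\lambda^2+2\lambda\langle Z,\bar\Delta\rangle+\phi_N(\lambda),\qquad\|\Delta_N(\lambda)-\lambda\bar\Delta\|^2\le\phi_N(\lambda). \tag{12}$$

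*Write $\phi_k=\max_{N\in\mathfrak N_k}\phi_N$.*

*(i) If $N$ and $\mu$ are nonrandom, $\mu^2\asymp\ell$ and $p\tau_N(\mu)=O(s)$, then $\phi_N(\mu)=O_P(s)$.*

*(ii) If $\ell\to\infty$, then for all $\lambda\in\Lambda$ with $y=\lambda_k^2-\lambda^2\ge0$,*

$$\phi_k(\lambda)\ge cse^{cy}-O_P(1)(1+y)^{1/2}.$$

*Proof.* Right multiplication by $P$ increases neither $\|\Delta\|$ nor $h(\Delta)$, so $\bar\Delta=\bar\Delta P$. The matrix $\Gamma=-\Sigma\bar\Delta$ is a subgradient of $h$ at $\bar\Delta$. Its rows lie in $\mathcal R$, have length at most one, and equal $\Theta_j/|\Theta_j|$ on $\mathcal A$. Also $\bar\Delta_j=0$ whenever $|\Gamma_j|<1$.

Now $\kappa^2=-h(\bar\Delta)\le C\sqrt s\,\kappa$ and $\kappa^2\asymp\|\Gamma\|_F^2\ge s$. Hence $\kappa^2\asymp s$, and the set $\mathcal A_1=\{j:|\Gamma_j|>1/2\}$ has size $O(s)$. This set contains $\mathcal A$ and the support of $\bar\Delta$. Lemma 4.2 then gives $\langle Z,\bar\Delta\rangle=O_P(\sqrt s)$.

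Define

$$H(\Delta)=h(\Delta)-\langle\Gamma,\Delta\rangle=\sum_{j\notin\mathcal A}(|\Delta_j|-\langle\Gamma_j,\Delta_j\rangle).$$

Each summand is nonnegative and vanishes at $\lambda\bar\Delta$. Substitute $\Delta=\lambda\bar\Delta+U$ in $F_\lambda$ and use (3). This gives the identity in (12), with

$$\phi_N(\lambda)=\max_{U\in\mathfrak T_N}\{2\langle Z,U\rangle-\|U\|^2-2\lambda H(\lambda\bar\Delta+U)\}.$$

The maximand is strongly concave and vanishes at $U=0$, which gives the inequality in (12).

Put

$$S_N^2(\lambda)=\sum_{j\notin\mathcal A_1}(|NZ_j+\lambda\Gamma_j|-\lambda)_+^2 .$$

For $j\notin\mathcal A_1$ and $U\in\mathfrak T_N$ we have $U_j=NU_j$. Apart from the term $-\|U\|^2$, such a row contributes $2\langle NZ_j+\lambda\Gamma_j,U_j\rangle-2\lambda|U_j|$ to the maximand. It follows that

$$cS_N^2(\lambda)\le\phi_N(\lambda)\le C\{S_N^2(\lambda)+\|Z_{\mathcal A_1}\|_F^2\}.$$

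The upper bound is the Cauchy–Schwarz inequality. For the lower bound, take $U_{\mathcal A_1}=0$, and let each other row be $1/C_0$ times the vector $NZ_j+\lambda\Gamma_j$ soft-thresholded at $\lambda$.

(i) If $\ell$ is bounded, then $\phi_N\le C\|Z\|_F^2=O_P(s)$. Suppose that $\ell\to\infty$. By Lemma 4.2, we may replace $Z$ by $W$ in $S_N$, at the cost of lowering the threshold by $\epsilon$ and adding $O_P(1)$. The rows with $|\Gamma_j|\le1/\ell$ then contribute at most $p\tau_N(\mu-C\epsilon)=O(s)$ in expectation. There are $O(s\ell^2)$ other rows outside $\mathcal A_1$, and each contributes at most $\tau_I(\mu/2-\epsilon)\le Ce^{-c\ell}$.

(ii) Let $N\in\mathfrak N_k$ maximize $\tau_N(\lambda_k)$. With probability tending to one, $S_N(\lambda)\ge\tilde S(\lambda)-\|R\|_F$ for all $\lambda$, where

$$\tilde S^2(\lambda)=\sum_{j\notin\mathcal A_1}(|NW_j+\lambda\Gamma_j|-\lambda-\epsilon)_+^2 .$$

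By convexity and the symmetry of $W_j$, the shift $\lambda\Gamma_j$ cannot decrease the expectation. Lemma 4.1(i) therefore gives

$$E\tilde S^2(\lambda)\ge(p-|\mathcal A_1|)\,\tau_N(\lambda+\epsilon)\ge cse^{cy}.$$

Since $\tilde S(\lambda)$ is a 1-Lipschitz function of $W$, Gaussian concentration bounds the eighth moment of $\tilde S(\lambda)-\{E\tilde S^2(\lambda)\}^{1/2}$ by a constant. Apply (10) with $\mu=\lambda_k$. ∎

**Proof of Proposition 2.1.** Let $\underline\lambda\le\lambda\le M\ell$. By Lemma 4.2(iii),

$$\langle Z,\Delta\rangle\le(\lambda-\epsilon)\|\Delta\|_{2,1}+O_P(r)\|\Delta\|_F .$$

Both $h(\Delta)$ and $\|\Theta+\Delta\|_{2,1}-\|\Theta\|_{2,1}$ are at least $\|\Delta\|_{2,1}-2\sqrt s\|\Delta\|_F$. Hence $\hat F_\lambda(\Delta)\le0$ implies

$$\langle\Delta,\hat\Sigma\Delta\rangle+2\epsilon\|\Delta\|_{2,1}\le O_P(r)\|\Delta\|_F .$$

This first gives $\|\Delta\|_\star\le O_P(1)\|\Delta\|_F$. Lemma 4.2(i) then gives $\|\Delta\|_\star=O_P(r)$. The same argument applies when $F_\lambda(\Delta)\le0$. Zero is feasible in both problems, so all the matrices $\hat\Delta(k,\lambda)$ and $\Delta_N(\lambda)$ have $\star$-norm $O_P(r)$.

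Next we compare the two criteria. Suppose that $\|\Delta\|_\star=O_P(r)$ and $\|\Delta-\Delta'\|_\star=O_P(r^2/\sigma)$. For $\theta\neq0$,

$$0\le|\theta+x|-|\theta|-\langle\theta,x\rangle/|\theta|\le|x|^2/(2|\theta|).$$

Together with Lemma 4.2(i), this yields

$$|\hat F_\lambda(\Delta)-F_\lambda(\Delta')|\le O_P\left\{r^2\sqrt{\frac{t\ell}n}+\frac{r^2\ell}{b}+\frac{r^2\ell\sqrt t}{\sigma}\right\}=O_P(\rho), \tag{13}$$

where $\rho=r^2(\ell/b+r\ell^{3/2}/\sigma)$. By (6), $\rho=o(s^2/r^2)$.

It remains to pass between the two constraint sets. Write $\hat\Delta=\hat\Delta(k,\lambda)$, and let $Q$ be a rank-$k$ projector with $(\Theta+\hat\Delta)(I-Q)=0$. Then

$$\|P(I-Q)\|_{\rm op}\le\|\hat\Delta\|_F/\sigma=o_P(1).$$

Let $N$ project onto $\mathcal R\oplus(\operatorname{range}Q\cap\mathcal R^\perp)$. With probability tending to one, $N\in\mathfrak N_k$. Since $N$ and $Q$ then have equal rank,

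$$\|N-Q\|_{\rm op}=\|(I-Q)N\|_{\rm op}=\|(I-Q)P\|_{\rm op}=O_P(r/\sigma).$$

Put $J=I-\beta\beta^\top\Sigma$. As $J\Theta=0$, we have $J\hat\Delta(I-Q)=0$. The matrix

$$\Delta'=\hat\Delta-J\hat\Delta(I-N)=\hat\Delta-J\hat\Delta(Q-N)$$

belongs to $\mathfrak T_N$. Because $\beta$ has only $s$ nonzero rows, $\|\hat\Delta-\Delta'\|_\star=O_P(r^2/\sigma)$.

Conversely, take any $N'\in\mathfrak N_k$. Put $\Delta=\Delta_{N'}(\lambda)$ and $D=\Theta^+\Delta(I-N')$, where $\Theta^+$ is the Moore–Penrose inverse. The matrix

$$(\Theta+\Delta N')(I+D)=\Theta+\Delta+\Delta N'D$$

has rank at most $k$, and $\|\Delta N'D\|_\star=O_P(r^2/\sigma)$.

Now use (3), the optimality of $\hat\Delta$, and (13) twice. For every $N'\in\mathfrak N_k$ we obtain

$$-\|\Delta_N(\lambda)\|^2+\|\Delta'-\Delta_N(\lambda)\|^2\le F_\lambda(\Delta')\le-\|\Delta_{N'}(\lambda)\|^2+O_P(\rho).$$

The choice $N'=N$ gives $\|\hat\Delta-\Delta_N(\lambda)\|=o_P(s/r)$, so the squared norms of these two matrices differ by $o_P(s)$. The other choices show that $\|\Delta_N(\lambda)\|^2$ is within $o_P(s)$ of the maximum over $\mathfrak N_k$.

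Finally, $\mathfrak T_P\subseteq\mathfrak T_N$. Applying (3) at $\Delta_P(\lambda)$ gives

$$\|\Delta_N(\lambda)\|^2-\|\Delta_P(\lambda)\|^2\ge\|\Delta_N(\lambda)-\Delta_P(\lambda)\|^2 .$$

Since $\mathfrak N_d=\{P\}$, this proves (4). ∎

**Proof of Theorem 2.1.** *Step 1: the error of the selected fits.* By Proposition 2.1 and Lemma 4.5(i), $\|\hat\Delta_v(d,\lambda_q)\|^2=O_P(s\ell)$. Put

$$D=\sqrt{s\ell}+\max_v\|\hat\Delta_v(\hat d,\hat\lambda)\| .$$

If $\lambda>\max_j|(Z+\hat\Sigma\Theta)_j|$, the zero fit is the unique minimizer of (2). The tie-breaking rule and Lemma 4.2 therefore give

$$\hat\lambda^2\le O_P(\ell)(s+\|\Theta\|^2)=O_P(n\ell).$$

We also have $\hat\lambda^2\le O_P(\ell)D^2$. If a selected fit is zero, this follows from the last display, because then $D\ge\|\Theta\|$. Otherwise it follows from Lemmas 4.4 and 4.2.

Apply (9) to the inequality $T(\hat d,\hat\lambda)\le T(d,\lambda_q)$. By (10), the variables $\eta$ that occur are $o_P(\sqrt n)$, and they are also at most $O_P(\ell^{1/4})D^{1/2}$. Consequently

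$$D^2\le O_P(s\ell)+O_P(\ell^{1/4})D^{3/2}+o_P(1)D^2 .$$

Thus $D^2=O_P(s\ell)$, which is (5). A fit of rank less than $d$ has $\|\hat\Delta\|\ge c\sigma$, and $\sigma^2/(s\ell)\to\infty$. Hence $\mathbb P(\hat d\ge d)\to1$.

*Step 2: the range of $\hat\lambda$.* Let $\hat\Delta$ be the error of the selected fit on the first training sample. At most $\|\hat\Delta\|_F^2/b^2=o_P(s)$ rows in $\mathcal A$ are estimated as zero. Apply (11) to the remaining rows in $\mathcal A$. With probability tending to one,

$$\hat\lambda\sqrt{s/2}\le\|Z_{\mathcal A}\|_F+\|(\hat\Sigma\hat\Delta)_{\mathcal A}\|_F=O_P(\sqrt s\,\ell).$$

So $\hat\lambda=O_P(\ell)$.

We claim that $\mathbb P(\hat d=k,\ \hat\lambda<\underline\lambda)\to0$ for every regular $k$. Only the case $\ell\to\infty$ needs proof. On this event, summing the identity in (11) over $j\notin\mathcal A$ gives

$$\hat F_{\hat\lambda}(\hat\Delta)\ge-\langle\hat\Delta_{\mathcal A^c},\hat\Sigma\hat\Delta_{\mathcal A^c}\rangle-2(\|Z_{\mathcal A}\|_F+\hat\lambda\sqrt s)\|\hat\Delta\|_F\ge-O_P(s\ell^2). \tag{14}$$

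We construct a feasible matrix that does better. Choose a unit leading eigenvector $v_1$ in the range of a member of $\mathfrak N_k$. For $j\notin\mathcal A$, let $u_j$ be $v_1^\top Z_j$ soft-thresholded at $\underline\lambda$, and put $u_j=0$ on $\mathcal A$. By Lemma 4.1(i),

$$p\,\pi_{v_1v_1^\top}(\underline\lambda-2\epsilon)\asymp s\ell^{7/2},\qquad p\,\tau_{v_1v_1^\top}(\underline\lambda+\epsilon)\asymp s\ell^{5/2}.$$

Only $O_P(\ell)$ rows of $R$ are longer than $\epsilon$, so $u$ has $O_P(t)$ nonzero entries. Gaussian concentration and Lemma 4.2 show that, with probability tending to one,

$$|u|^2\ge cs\ell^{5/2},\qquad u^\top\hat\Sigma u\le2C_0|u|^2 .$$

The matrix $\Delta=uv_1^\top/(2C_0)$ is feasible for rank $k$. For every $\lambda\le\underline\lambda$ it satisfies $\hat F_\lambda(\Delta)\le-|u|^2/(2C_0)$. This contradicts (14) and proves the claim.

*Step 3: comparison with rank $d$.* Fix a regular $k$. All bounds in this step are on the event $\{\hat d=k\}$. By Step 2, Proposition 2.1 applies at $\hat\lambda$.

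Let $\mu\in\Lambda$ be nonrandom with $\max(\underline\lambda,\lambda_d)\le\mu\le\lambda_q$, and put $x=\hat\lambda^2-\mu^2$. Then $|\hat\lambda-\mu|\le|x|^{1/2}$, and $\phi_d(\mu)=O_P(s)$ by Lemma 4.5(i). On each training sample, (12) gives

$$\|\hat\Delta(k,\hat\lambda)\|^2-\|\hat\Delta(d,\mu)\|^2\ge\kappa^2x+\phi_k(\hat\lambda)-O_P(s)(1+|x|)^{1/2},$$

$$\|\hat\Delta(k,\hat\lambda)-\hat\Delta(d,\mu)\|\le\phi_k(\hat\lambda)^{1/2}+O_P(\sqrt s)(1+|x|)^{1/2}.$$

Insert these bounds into $T(k,\hat\lambda)\le T(d,\mu)$, using (9), (10) and $2|\eta|\sqrt\phi\le\phi/2+2\eta^2$. The result is

$$V\kappa^2x+\frac12\sum_v\phi_{k,v}(\hat\lambda)\le O_P(s)(1+|x|)^{3/4}. \tag{15}$$

Since $\kappa^2\asymp s$ and $\phi_{k,v}\ge0$, it follows that

$$\hat\lambda^2\le\mu^2+O_P(1). \tag{16}$$

Now take $\mu=\lambda_k$. If $\ell$ is bounded, then $x$ is bounded below. If $\ell\to\infty$ and $x<0$, then (15) and Lemma 4.5(ii) give $e^{c|x|}\le O_P(1)(1+|x|)$. In both cases,

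$$\hat\lambda^2=\lambda_k^2+O_P(1)\quad\text{on }\{\hat d=k\}. \tag{17}$$

*Step 4: condition (a).* Let $s\to\infty$ and $k>d$. By (17), it suffices to show that $\mathbb P\{T(k,\lambda)>T(d,\lambda)\}\to1$ for each sequence $\lambda\in\Lambda$ with $\lambda^2-\lambda_k^2$ constant.

Fix a unit vector $w\perp\mathcal R$ and an $N\in\mathfrak N_k$ with $Nw=w$. Choose $\Sigma$-orthonormal vectors $u_1,\ldots,u_{s-d}$ that are supported on $\mathcal A$ and $\Sigma$-orthogonal to $\beta$. The matrices $u_iw^\top$ belong to $\mathfrak T_N$ and are $\Sigma$-orthogonal to $\mathfrak T_P$. Adding multiples of them leaves $h$ unchanged. Minimizing $F_\lambda$ over such additions to $\Delta_P(\lambda)$ and using (3), we get

$$\|\Delta_N(\lambda)\|^2\ge\|\Delta_P(\lambda)\|^2+\sum_{i=1}^{s-d}(u_i^\top Zw)^2 .$$

The variables $u_i^\top Ww$ are independent $N(0,w^\top\Psi w)$. By Lemma 4.2 and Proposition 2.1, with probability tending to one,

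$$D_v:=\|\hat\Delta_v(k,\lambda)\|^2-\|\hat\Delta_v(d,\lambda)\|^2\ge cs .$$

By (4) and (9),

$$T(k,\lambda)-T(d,\lambda)\ge\sum_v\{D_v-O_P(1)\sqrt{D_v}\},$$

and the right side tends to infinity in probability.

*Step 5: condition (b).* In view of Step 4 we may take $s$ bounded, so that $\ell\to\infty$. Let $k>d$. Lemma 4.1(ii) gives $p\tau_P(\lambda_k)\le Cs\ell^{-1/4}$, whereas $p\tau_P(\lambda_d)\asymp s$. By Lemma 4.1(i),

$$\lambda_k^2-\lambda_d^2\ge c\log\ell-C .$$

Let $\mu$ be the first grid point at or above $\max(\underline\lambda,\lambda_d)$. Together with (7), the last display gives $\lambda_k^2-\mu^2\to\infty$. Relations (16) and (17) can then both hold only if $\mathbb P(\hat d=k)\to0$. ∎

**Proof of Theorem 2.2.** Sufficiency is Theorem 2.1(b). For the converse, suppose that $p$ is bounded or that $\mathcal R$ contains the leading eigenspace. Assume that $\mathbb P(\hat d=d)\to1$ along some subsequence, and restrict attention to it. We derive a contradiction by perturbing the data.

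In both cases $d$ is regular. Put $\mu=\lambda_d$. By (17), $\hat\lambda^2=\mu^2+O_P(1)$. Moreover $p\tau_I(\mu)=O(1)$, by Lemma 4.1(iii) or because $p$ is bounded. Proposition 2.1, Lemma 4.5(i) and (9) now give $T(q,\mu)-T(d,\lambda)=O_P(1)$ whenever $\lambda^2-\mu^2$ is constant. Hence

$$D_n:=T(q,\mu)-\min_{\lambda\in\Lambda}T(d,\lambda)=O_P(1). \tag{18}$$

Since $d<\min(s,q)$, there are a unit vector $w\perp\mathcal R$ and a vector $u$ supported on $\mathcal A$ with $u^\top\Sigma u=1$ and $\beta^\top\Sigma u=0$. Fix $K>0$ and put $U=Kuw^\top$. Keep the responses, and replace each $x_i$ by

$$x_i^\dagger=x_i+Km^{-1/2}\omega_i^2(e_i^\top\Psi^{-1}w)\,\Sigma u .$$

A dagger marks quantities computed from these data. Neither $\beta^\top x_i$ nor $e_i$ changes.

By (8), given $\mathcal F$, the perturbation is a Gaussian mean shift with squared Mahalanobis length

$$K^2m^{-1}\sum_i\omega_i^2(e_i^\top\Psi^{-1}w)^2=O_P(1).$$

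The law of the perturbed data is therefore contiguous to the original law. It follows that $\mathbb P(\hat d^\dagger=d)\to1$, that $(\hat\lambda^\dagger)^2=\mu^2+O_P(1)$, and that Proposition 2.1 holds for the perturbed data.

Direct substitution gives $\|Z^\dagger-Z-\Sigma U\|_F=O_P(n^{-1/2})$. Similarly, if $\Delta$ is independent of fold $v$ and $\|\Delta\|=O_P(r)$, then

$$T_v^\dagger(\Delta)=T_v(\Delta)-2\langle\Sigma U,\Delta\rangle+O_P(r^2/\sqrt n). \tag{19}$$

The remainder is $o_P(1)$ by (A3).

Adding $\Sigma U$ to $Z$ leaves $\Delta_P(\lambda)$ unchanged, because $\langle\Sigma U,\Delta\rangle=0$ on $\mathfrak T_P$. It translates $\Delta_I(\lambda)$ by $U$, because $h(\Delta+U)=h(\Delta)$. Both minimizers are Lipschitz in $Z$, by strong convexity. For $\lambda^2-\mu^2$ constant, Proposition 2.1 thus gives

$$\|\hat\Delta_v^\dagger(d,\lambda)-\hat\Delta_v(d,\lambda)\|=o_P(1/r),\qquad\|\hat\Delta_v^\dagger(q,\mu)-\hat\Delta_v(q,\mu)-U\|=o_P(1/r).$$

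All these fits are independent of fold $v$. By (9) and (19),

$$T^\dagger(d,\lambda)=T(d,\lambda)+o_P(1),\qquad T^\dagger(q,\mu)=T(q,\mu)-VK^2+K\sum_v\eta_v+o_P(1),$$

where $E\eta_v^8\le C$ with $C$ independent of $K$. Since $(\hat\lambda^\dagger)^2-\mu^2$ is tight,

$$T^\dagger(q,\mu)-T^\dagger(d,\hat\lambda^\dagger)\le D_n-VK^2+K\sum_v\eta_v+o_P(1).$$

The variable $D_n$ does not depend on $K$. By (18), for a sufficiently large fixed $K$, the right side is negative with probability at least $1/2$ for all large $n$. On that event $\hat d^\dagger\ne d$, which is a contradiction.

No subsequence therefore has $\mathbb P(\hat d=d)\to1$. As $\mathbb P(\hat d<d)\to0$, we conclude that $\liminf\mathbb P(\hat d>d)>0$. If $p$ merely fails to diverge, apply this to a subsequence on which $p$ is bounded. ∎

**Proof of Corollary 2.1.** If $d=q$, consistency follows from $\mathbb P(\hat d\ge d)\to1$. Let $d<q$. In the first setting, $\operatorname{cov}(L)=I/G$ and $\Psi=I/G-B^{0\top}\Sigma B^0$. In the second, $\Psi$ is proportional to $I$. In both settings every unit vector orthogonal to $\mathcal R$ is a leading eigenvector. Apply Theorems 2.1 and 2.2. ∎

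**Proof of Corollary 2.2.** With probability tending to one, $\hat d=d$ and the fit has rank exactly $d$. On that event,

$$\|\hat\Pi-\Pi_0\|_F^2=2\|(I-\hat\Pi)\Pi_0\|_F^2\le\frac{2\|\hat B_1(\hat d,\hat\lambda)-B^0\|_F^2}{\sigma_d^2(B^0)}.$$

The result follows from (5) and (A3). ∎
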